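# Convergence Rates for Optimization of Parametric Linear Systems by Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue and Meerbergen proved that optimization with error-aware reduced models converges to stationarity if every step passes a sufficient decrease test, but they gave no rate. We consider uniformly invertible linear systems with a known stability bound and $C^1$ dependence on parameters in a compact convex set. We propose a penalty method that converges without such a test, and we bound its cost by the Kolmogorov widths of the states, adjoint states, and their sensitivities. Let these widths be $O(k^{-\alpha})$. If the objective is convex, or if one reduced problem per iteration is solved globally, then $O(\epsilon^{-2/(1+4\alpha)})$ linear solves give an $\epsilon$-stationary point. For every $\alpha>0$, this improves both the trust region bound $O(\epsilon^{-2})$ and the reduced basis bound $O(\epsilon^{-1/(2\alpha)})$. With local solves and a nonconvex objective, we obtain the exponent $1/\max\{2\alpha,\alpha+1/2\}$. The constants do not depend on the order of the system or on the number of parameters. Work on reduced problems is not counted. When the number of parameters is unrestricted and the dependence on them may be nonaffine, the exponent $2/(1+4\alpha)$ is optimal among deterministic methods that see the system only through projected matrices and residual norms, except at their interpolation points.

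**Key words.** design optimization, model order reduction, surrogate models, penalty methods, Kolmogorov widths, worst-case complexity

**AMS subject classifications.** 41A46, 49M41, 65K05, 90C60

## 1. Introduction

In design optimization of structures and vibrations, each evaluation of the objective $g(\gamma)$ requires solving a large linear system that depends on the design parameters $\gamma$. Model order reduction (MOR) replaces most of these solves by computations with a small model. The natural question is how many large solves remain before an $\epsilon$-stationary point is found. The literature offers three kinds of answers.

1. Yue and Meerbergen [18] use reduced models with error bounds in a trust region method and in a penalty method. Their main result [18, Theorem 3.3] states that $\|\nabla g(\gamma^{(i)})\|\to0$. It assumes uniform Lipschitz bounds on the surrogate gradients and on the constraints of the subproblems, and it assumes that every step satisfies an error-aware sufficient decrease condition. Their error bound for MOR is heuristic. Later work provides rigorous error bounds, constraints, and Newton steps [13, 11, 2, 9].

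2. Complexity theory for objectives with a Lipschitz gradient gives $O(\epsilon^{-2})$ iterations, also with inexact evaluations or inexact steps [3, 1]. This is optimal for black-box methods in high dimension [6]. Smaller exponents are available with more smoothness or with a fixed number of parameters [3, 12, 15]. These bounds do not use the fact that the states lie close to a low-dimensional subspace.

3. A reduced basis can be built in advance for the whole parameter set. If the Kolmogorov widths decay like $k^{-\alpha}$, the weak greedy algorithm attains the error $O(N^{-\alpha})$ with $N$ vectors [4, 7]. When adjoint states and sensitivities are included, the errors in $g$ and $\nabla g$ are $O(N^{-2\alpha})$. This leads to $O(\epsilon^{-1/(2\alpha)})$ solves.

The objective of this paper is to show that the last two rates can be multiplied. Our main result, Theorem 3.2, gives the stationarity error $O(N^{-2\alpha}\cdot N^{-1/2})$ after $O(N)$ solves, for convex objectives or with a global search on the reduced model. The theorem also gives the conclusion of [18, Theorem 3.3] for our method without a Lipschitz gradient and without assuming sufficient decrease. It uses a more structured condition on the surrogates than [18] does. Section 4 proves this condition for uniformly invertible systems. Section 5 gives a matching lower bound for deterministic methods in a query model that describes projection-based MOR. We know of no earlier bound that combines the two rates.

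Several ingredients are known. Penalizing a surrogate with its error bound is proposed in [18]. Our surrogate is the dual-corrected objective of [11] with a penalty of Di Pillo–Grippo type [8]. Sensitivities are added to the basis in [19, 2], and reduced lower bounds are minimized globally in [10]. Lemma 3.1 is a version of the determinant argument of [7]. An additional factor $N^{-1/2}$ appears for target-dependent greedy approximation in [14, 16], and rates governed by the discrepancy between an objective and a proxy appear in [17]. The lower bound adapts the chain function and the resisting oracle of [6].

We close with notation. A prime denotes the derivative with respect to $\gamma$, and $g_*=\min_\Gamma g$. The space $\mathbb R^l$ of parameters carries an arbitrary norm, with dual norm $\|\cdot\|_*$. The letters $C$ and $c$ denote positive constants that may change from line to line.

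## 2. Description of the design optimization problem

As in [18], we minimize

$$g(\gamma)=\int_{\omega_L}^{\omega_H}|y(\omega,\gamma)|^2\phi(\omega)\,d\omega,\qquad \mathcal L(\omega,\gamma)x=f,\quad y=\ell^*x,$$

over $\gamma\in\Gamma$, where $\phi\ge0$. We collect all frequencies in the space $X=L^2(\phi\,d\omega;\mathbb C^n)$, or in its analogue for a quadrature rule, and regard $X$ as a real Hilbert space. The problem becomes

$$\min_{\gamma\in\Gamma}\ g(\gamma)=\langle x(\gamma),Qx(\gamma)\rangle,\qquad \mathcal L(\gamma)x(\gamma)=f, \tag{2.1}$$

where $Q$ acts as $\ell\ell^*$. From now on, $X$ may be any real Hilbert space and $Q$ any bounded self-adjoint operator. A *solve* is the solution, up to a prescribed residual, of one system with $\mathcal L(\gamma)$ or $\mathcal L(\gamma)^*$. In the frequency domain, this is one frequency sweep.

The state and the adjoint state form the vector $z(\gamma)=(x(\gamma),p(\gamma))\in Z=X\times X$ defined by

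$$\mathcal K(\gamma)z(\gamma)=\bar f,\qquad \mathcal K=\begin{bmatrix}Q&\mathcal L^*\\ \mathcal L&0\end{bmatrix},\qquad \bar f=\begin{bmatrix}0\\ f\end{bmatrix}. \tag{2.2}$$

A system with $\mathcal K$ costs two solves.

**Assumption 1.** *The set $\Gamma\subset\mathbb R^l$ is compact and convex. The operator $\mathcal L(\gamma)$ is invertible and continuously differentiable in a neighborhood of $\Gamma$. A constant $\kappa_0\ge1$ is known that bounds $\|\bar f\|$, $\|\mathcal K(\gamma)\|$, $\|\mathcal K(\gamma)^{-1}\|$, and $\|\mathcal K'(\gamma)h\|$ for all $\gamma\in\Gamma$ and $\|h\|\le1$.*

Bounds on $f$, $Q$, $\mathcal L$, $\mathcal L^{-1}$, and $\mathcal L'$ provide such a $\kappa_0$. Neither symmetry nor coercivity of $\mathcal L$ is required.

We call $h$ *admissible* at $\gamma$ if $\|h\|\le1$ and $\gamma+th\in\Gamma$ for some $t>0$. We measure stationarity of a function $F$ by

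$$\chi_F(\gamma)=\sup\{-F'(\gamma)h:\ h\text{ admissible at }\gamma\},$$

and write $\chi=\chi_g$. In the interior of $\Gamma$, we have $\chi=\|\nabla g\|_*$.

## 3. Convergence rates with error-aware surrogate models

In this section, $\Gamma$ is compact and convex, and $g:\Gamma\to\mathbb R$ and $z:\Gamma\to Z$ are any $C^1$ maps, where $Z$ is a real Hilbert space.

### 3.1. The quadratic error condition

The relaxed first-order condition of [18] requires an error bound that can be made small at the interpolation point. To obtain a rate, we also need to know how the error depends on the basis.

**Condition 1 (quadratic error condition).** *There is a $\kappa\ge1$ such that every finite-dimensional subspace $V\subset Z$ provides $C^1$ surrogates $F_V^+$ and $F_V^-$ with the following properties, where $a=\operatorname{dist}(z(\gamma),V)$ and $\|h\|\le1$.*

- **C1.** $\ \kappa^{-1}a^2\le F_V^+(\gamma)-g(\gamma)\le\kappa a^2$ *and* $0\le g(\gamma)-F_V^-(\gamma)\le\kappa a^2$.
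- **C2.** $\ |(F_V^+-g)'(\gamma)h|\le\kappa a\,\big(a+\operatorname{dist}(z'(\gamma)h,V)\big)$.
- **C3.** *The vectors $z(\gamma)$, $z'(\gamma)h$, and $\nabla g(\gamma)$ can be computed to any prescribed accuracy.*

The vectors that may enter the basis form the set

$$\mathcal S=\{z(\gamma):\gamma\in\Gamma\}\cup\{z'(\gamma)h:\gamma\in\Gamma,\ \|h\|\le1\}.$$

Its Kolmogorov widths are $\delta_k(\mathcal S)=\inf_{\dim W\le k}\sup_{v\in\mathcal S}\operatorname{dist}(v,W)$. We describe their decay by

$$\delta_k(\mathcal S)\le\kappa_w d_k\quad(k\ge0),\qquad 1\ge d_0\ge d_1\ge\dots\ge0. \tag{3.1}$$

The choice $d_k\equiv1$ is always possible. We define

$$\bar d_N=\Big(\prod_{k=1}^N d_{\lfloor k/2\rfloor}\Big)^{1/N}\ge d_N .$$

If $d_k=(k+1)^{-\alpha}$, then $d_{\lfloor k/2\rfloor}\le(2/k)^\alpha$, and $N!\ge(N/e)^N$ gives

$$\bar d_N\le(2e/N)^\alpha. \tag{3.2}$$

The following lemma does not require the vectors to be chosen greedily, so it applies along an optimization path.

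**Lemma 3.1.** *If $v_1,\dots,v_N\in Z$ and $\delta_k(\{v_1,\dots,v_N\})\le\rho_k$ for $0\le k\le N$, then*

$$\prod_{i=1}^N\operatorname{dist}\big(v_i,\operatorname{span}\{v_j:j<i\}\big)\le(2e)^{N/2}\prod_{k=1}^N\rho_{\lfloor k/2\rfloor}.$$

*Proof.* Let $s_1\ge\dots\ge s_N$ be the singular values of $[v_1,\dots,v_N]$. The left-hand side is the square root of the Gram determinant, so it equals $\prod_k s_k$. The Eckart–Young theorem gives $\sum_{j>m}s_j^2\le N\rho_m^2$. For $m=\lfloor k/2\rfloor$, this sum is at least $(k/2)s_k^2$. Hence $s_k^2\le(2N/k)\rho_{\lfloor k/2\rfloor}^2$. Multiplying and using $N^N/N!\le e^N$ proves the claim. ∎

### 3.2. A penalty method with accumulated bases

The method minimizes the upper bound $F^+$ and never rejects a step. Its global variant also takes a candidate from the lower bound $F^-$.

**Algorithm 1.** Choose $\gamma^{(0)}\in\Gamma$ and tolerances $\tau_0\ge\tau_1\ge\dots\ge0$ with $\sum_i\tau_i^2<\infty$. Let $V_0$ be spanned by an approximation of $z(\gamma^{(0)})$ with error at most $\tau_0$. For $i=1,2,\dots$, write $F_i^\pm=F_{V_{i-1}}^\pm$ and do the following.

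1. In the *local variant*, set $\tilde\gamma^{(i)}=\gamma^{(i-1)}$. In the *global variant*, find $\tilde\gamma^{(i)}\in\Gamma$ with $F_i^-(\tilde\gamma^{(i)})\le\min_\Gamma F_i^-+\tau_i$.
2. Find $\gamma^{(i)}\in\Gamma$ such that
$$F_i^+(\gamma^{(i)})\le\min\{F_i^+(\gamma^{(i-1)}),F_i^+(\tilde\gamma^{(i)})\},\qquad \chi_{F_i^+}(\gamma^{(i)})\le\tau_i .$$
3. Compute $G_i$ with $\|G_i-\nabla g(\gamma^{(i)})\|_*\le\tau_i$. Let $\hat\chi_i$ be the supremum of $-G_i^Th$ over the directions admissible at $\gamma^{(i)}$. Choose an admissible $h^{(i)}$ with $-G_i^Th^{(i)}\ge\hat\chi_i/2$.
4. Compute $z(\gamma^{(i)})$, $z'(\gamma^{(i)})h^{(i)}$, and $z(\tilde\gamma^{(i)})$ with errors at most $\tau_i$. Add these vectors to $V_{i-1}$ to obtain $V_i$.

Step 2 is feasible because a minimizer of $F_i^+$ satisfies it. For $\tau_i>0$, a local descent method such as gradient projection suffices [5]. Only one directional derivative is added per iteration, whatever the number of parameters. Since $|\hat\chi_i-\chi(\gamma^{(i)})|\le\tau_i$, the test $\hat\chi_i+\tau_i\le\epsilon$ certifies $\chi(\gamma^{(i)})\le\epsilon$.

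### 3.3. Convergence

**Theorem 3.2.** *Assume Condition 1 and (3.1), and let $\Delta=g(\gamma^{(0)})-g_*+\kappa\sum_{i\ge0}\tau_i^2$. Both variants of Algorithm 1 satisfy*

$$\lim_{i\to\infty}\chi(\gamma^{(i)})=0 .$$

*Moreover, for every $N\ge1$ with $\tau_N\le d_N^2/\sqrt N$, there is an index $N<i\le6N$ with the following properties.*

1. *In both variants,*
$$\chi(\gamma^{(i)})\le C\,\bar d_N\min\Big\{\bar d_N,\ \sqrt{(1+\Delta)/N}\Big\}.$$
2. *In the global variant, and also in the local variant if $g$ is convex,*
$$\chi(\gamma^{(i)})\le C\,\frac{\bar d_N^{\,2}}{\sqrt N},\qquad g(\gamma^{(i)})-g_*\le C\,\bar d_N^{\,2}.$$

*The constant $C$ depends only on $\kappa$ and $\kappa_w$ and, when convexity is used, on the diameter of $\Gamma$.*

*Proof.* Let $a_i$, $b_i$, and $\tilde a_i$ be the distances to $V_{i-1}$ from $z(\gamma^{(i)})$, $z'(\gamma^{(i)})h^{(i)}$, and $z(\tilde\gamma^{(i)})$, respectively.

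(i) *Decrease and stationarity.* The vector $z(\gamma^{(i-1)})$ lies within $\tau_{i-1}$ of $V_{i-1}$. Hence C1 and step 2 give

$$g(\gamma^{(i)})+\kappa^{-1}a_i^2\le F_i^+(\gamma^{(i)})\le F_i^+(\gamma^{(i-1)})\le g(\gamma^{(i-1)})+\kappa\tau_{i-1}^2 . \tag{3.3}$$

Step 3 gives $-g'(\gamma^{(i)})h^{(i)}\ge\frac12\chi(\gamma^{(i)})-\frac32\tau_i$. By step 2 and C2, the same quantity is at most $\tau_i+\kappa a_i(a_i+b_i)$. Therefore,

$$\chi(\gamma^{(i)})\le5\tau_i+2\kappa a_i(a_i+b_i). \tag{3.4}$$

Summing (3.3) gives $\sum_i a_i^2\le\kappa\Delta$. Since $b_i\le\delta_0(\mathcal S)\le\kappa_w$, (3.4) proves that $\chi(\gamma^{(i)})\to0$.

(ii) *Most distances are small.* The hypothesis on $\tau_N$ implies

$$\tau_N\le d_N\le\bar d_N\le 1,\qquad N\tau_N^2\le\bar d_N^{\,2}.$$

Put $\rho=(3\kappa_w+4)\bar d_N$. We claim that each of the sequences $a_i$, $b_i$, and $\tilde a_i$ exceeds $\rho$ for fewer than $N$ indices $i>N$.

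Suppose that one of them exceeds $\rho$ at $N$ such indices, and consider the corresponding vectors computed in step 4. The vector computed at index $i$ has distance greater than $\rho-\tau_N\ge3(\kappa_w+1)\bar d_N$ from $V_{i-1}$, and $V_{i-1}$ contains the earlier ones. All these vectors lie within $\tau_N$ of $\mathcal S$. Their widths are thus at most $(\kappa_w+1)d_k$ for $k\le N$. This contradicts Lemma 3.1, because $\sqrt{2e}<3$.

Call an index $i$ *good* if $a_i\le\rho$ and $b_i\le\rho$. By the claim, fewer than $2N$ indices $i>N$ fail to be good.

(iii) *Statement 1.* The interval $(3N,6N]$ contains at least $N$ good indices. Let $i$ be one of them with the smallest $a_i$. Then (3.4) gives

$$\chi(\gamma^{(i)})\le5\tau_N+4\kappa\rho\,a_i . \tag{3.5}$$

Statement 1 follows from $a_i\le\rho$, $Na_i^2\le\kappa\Delta$, and $\tau_N\le\bar d_N^{\,2}/\sqrt N$.

(iv) *Statement 2.* We first find an index $j\in(N,3N]$ with $g(\gamma^{(j)})-g_*\le C\bar d_N^{\,2}$. In the global variant, take $j$ with $\tilde a_j\le\rho$. By C1 and steps 1 and 2,

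$$g(\gamma^{(j)})\le F_j^+(\tilde\gamma^{(j)})\le F_j^-(\tilde\gamma^{(j)})+2\kappa\rho^2\le g_*+\tau_N+2\kappa\rho^2 .$$

If $g$ is convex, take a good $j$. Convexity and (3.4) give

$$g(\gamma^{(j)})-g_*\le\operatorname{diam}(\Gamma)\,\chi(\gamma^{(j)})\le\operatorname{diam}(\Gamma)\,(5\tau_N+4\kappa\rho^2).$$

By (3.3), the objective increases by at most $5\kappa N\tau_N^2$ between $j$ and any later index up to $6N$. Hence $g(\gamma^{(m)})-g_*\le C\bar d_N^{\,2}$ for $3N\le m\le6N$. Summing (3.3) over $(3N,6N]$ now yields, for the index $i$ of part (iii),

$$Na_i^2\le\kappa\big(g(\gamma^{(3N)})-g_*\big)+3\kappa^2N\tau_N^2\le C\bar d_N^{\,2}.$$

Inserting this in (3.5) completes the proof. ∎

## 4. Combining MOR with Algorithm 1

### 4.1. A rigorous error bound

We return to problem (2.1). For a trial vector $\zeta=(u,v)\in Z$, define the corrected objective and the residual by

$$\hat g(\gamma,\zeta)=\langle u,Qu\rangle+2\langle v,\mathcal L(\gamma)u-f\rangle,\qquad r(\gamma,\zeta)=\mathcal K(\gamma)\zeta-\bar f .$$

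The surrogates are

$$F_V^+(\gamma)=\min_{\zeta\in V}\big\{\hat g+2\kappa_0\|r\|^2\big\},\qquad F_V^-(\gamma)=\max_{\zeta\in V}\big\{\hat g-2\kappa_0\|r\|^2\big\}. \tag{4.1}$$

The proof below shows that each evaluation requires one positive definite linear system of order $\dim V$. No stability assumption on the projected matrices is needed.

**Lemma 4.1.** *Under Assumption 1, the surrogates (4.1) satisfy Condition 1 with $\kappa=15\kappa_0^7$.*

*Proof.* Put $\eta=z(\gamma)-\zeta$. Since $\hat g=\langle\zeta,\mathcal K\zeta\rangle-2\langle\zeta,\bar f\rangle$ and $\hat g(\gamma,z(\gamma))=g(\gamma)$, we have $\hat g=g+\langle\eta,\mathcal K\eta\rangle$. Also $r=-\mathcal K\eta$. Hence

$$F_V^\pm=g\pm\min_{\zeta\in V}\langle\eta,H^\pm\eta\rangle,\qquad H^\pm=2\kappa_0\mathcal K^2\pm\mathcal K .$$

Every $\lambda$ in the spectrum of the self-adjoint operator $\mathcal K$ satisfies $\kappa_0^{-1}\le|\lambda|\le\kappa_0$, and so $|\lambda|\le\kappa_0\lambda^2$. It follows that $\kappa_0^{-1}I\preceq H^\pm\preceq3\kappa_0^3I$. This proves C1 and shows that the optimal $\zeta$ is a $C^1$ function of $\gamma$.

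Now write $H=H^+$, and let $\eta$ correspond to the optimal $\zeta$. Then $H\eta\perp V$ and $\langle\eta,H\eta\rangle\le3\kappa_0^3a^2$. Thus $\|H\eta\|\le3\kappa_0^3a$ and $\|\eta\|^2\le3\kappa_0^4a^2$. Because $\zeta'(\gamma)h\in V$,

$$(F_V^+-g)'h=2\langle z'h,H\eta\rangle+\langle\eta,(H'h)\eta\rangle .$$

By orthogonality, the first term is at most $6\kappa_0^3a\operatorname{dist}(z'h,V)$ in absolute value. The second is at most $15\kappa_0^7a^2$, since $\|H'h\|\le5\kappa_0^3$. This proves C2.

Finally, $z'h=-\mathcal K^{-1}(\mathcal K'h)z$ and $g'h=\langle z,(\mathcal K'h)z\rangle$. The error of an approximate solution of a system with $\mathcal K$ is at most $\kappa_0$ times its residual. This gives C3. ∎

One iteration of Algorithm 1 therefore costs at most six solves.

**Corollary 4.2.** *Let Assumption 1 hold, and let $\delta_k(\mathcal S)\le\kappa_w(k+1)^{-\alpha}$ for some $\alpha\ge0$. Take $\tau_i=(i+1)^{-2\alpha-1}$ or $\tau_i=2^{-i}$. For $0<\epsilon\le1$, Algorithm 1 certifies a point with $\chi\le\epsilon$ after at most*

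$$C\epsilon^{-2/(1+4\alpha)}\quad\text{solves in the global variant,}$$

$$C\epsilon^{-1/\max\{2\alpha,\ \alpha+1/2\}}\quad\text{solves in the local variant.}$$

*Here $C$ depends only on $\kappa_0$, $\kappa_w$, and $\alpha$. For convex $g$, the local variant satisfies the first bound, with $C$ depending also on the diameter of $\Gamma$.*

*Proof.* For both choices of tolerances, $\tau_N\le d_N^2/\sqrt N$ once $N$ exceeds a number depending only on $\alpha$. Moreover, $\Delta$ is bounded in terms of $\kappa_0$. Apply Lemma 4.1, Theorem 3.2, and (3.2), and use $\hat\chi_i+\tau_i\le\chi(\gamma^{(i)})+2\tau_N$. ∎

With $\tau_i=2^{-i}$, the algorithm needs no knowledge of the widths. For $\alpha=0$, the width hypothesis holds automatically with $\kappa_w=\kappa_0^4$.

### 4.2. An illustration: distributed mass and damping

Suppose that the frequency integral is replaced by a quadrature rule with $n_\omega$ nodes and positive weights. Let $K_0$ and $M_0$ be positive definite stiffness and mass matrices, with natural frequencies $\nu_1\le\nu_2\le\cdots$. We consider designs that act like a bounded multiple of the mass matrix:

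$$\mathcal L(\omega,\gamma)=\mathcal L(\omega,\gamma^{(0)})+M_0^{1/2}P(\omega,\gamma)M_0^{1/2},\qquad \|P\|\le\kappa_0,\quad\|P'h\|\le\kappa_0\|h\| . \tag{4.2}$$

This covers fields of mass density, viscous damping, or foundation stiffness. They may be described by any number of parameters, measured in the maximum norm. We work in the energy norm, that is, we scale $\mathcal L$ on both sides, and $f$ and $\ell$ on the left, by $K_0^{-1/2}$.

**Proposition 4.3.** *If (4.2) holds and the scaled system satisfies Assumption 1, then $\delta_{4n_\omega(k+1)}(\mathcal S)\le C/\nu_{k+1}$ for $0\le k<n$. The constant $C$ depends only on $\kappa_0$ and $\nu_1$.*

*Proof.* The scaled matrix is $\mathcal L_0+S^*PS$, where $S=M_0^{1/2}K_0^{-1/2}$ has singular values $1/\nu_k$. At each frequency node,

$$x=\mathcal L_0^{-1}f-\mathcal L_0^{-1}S^*(PSx),\qquad p=-\mathcal L_0^{-*}\ell\,y-\mathcal L_0^{-*}S^*(P^*Sp).$$

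The vectors in parentheses, and their derivatives in unit directions, have norm at most $C$ in $X$. Replace the displayed factor $S^*$ by its best approximation of rank $k$. This changes $x$, $p$, and their derivatives by at most $C/\nu_{k+1}$. At each node, each of the two components then lies in a fixed complex subspace of dimension at most $k+1$. The total real dimension is at most $4n_\omega(k+1)$. ∎

For an elliptic operator of order $2m$ on a bounded domain in $\mathbb R^d$, Weyl's law gives $\nu_k\ge ck^{m/d}$. By the min-max principle, a conforming discretization preserves this inequality. Corollary 4.2 then applies with $\alpha=m/d$. Its constant depends on $n_\omega$, but it is independent of the mesh as long as $\kappa_0$ is. Table 4.1 lists the resulting exponents.

**Table 4.1.** *Exponents $s$ in the bound $O(\epsilon^{-s})$ on the number of solves.*

| Structure | $\alpha$ | Basis built in advance | Local variant | Global variant |
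|---|---|---|---|---|
| Solid | $1/3$ | $3/2$ | $6/5$ | $6/7$ |
| Membrane | $1/2$ | $1$ | $1$ | $2/3$ |
| Plate | $1$ | $1/2$ | $1/2$ | $2/5$ |
| Beam | $2$ | $1/4$ | $1/4$ | $2/9$ |

## 5. A lower bound

We first specify what a method may know. It is given $\Gamma$, $f$, and $\ell$, and it starts with the basis $\{f,\ell\}$. A *query* is a pair $(\gamma,v)\in\Gamma\times X$. It returns the full matrix $\mathcal L(\gamma)$ and its derivatives at $\gamma$, and it appends $v$ to the basis.

For every $\tilde\gamma\in\Gamma$, the method may use, free of charge, all inner products among the vectors $v$, $\mathcal L(\tilde\gamma)v$, and $\mathcal L(\tilde\gamma)^*v$, where $v$ ranges over the basis. It thus knows the projected matrices and the norms of the left and right residuals on all of $\Gamma$. All computations with these data are free. Algorithm 1 with the surrogates (4.1) uses a bounded number of queries per iteration.

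**Theorem 5.1.** *There are absolute constants $\kappa_0,C,c>0$ with the following property. Let $1\ge d_0\ge d_1\ge\dots>0$ and $N\ge1$, and fix a deterministic method that makes at most $N$ queries. There is a real system with one frequency and scalar output, on the Euclidean unit ball $\Gamma\subset\mathbb R^l$ with $l=6N+8$, such that*

1. *Assumption 1 holds with $\kappa_0$, and (3.1) holds with $\kappa_w=C/d_3$;*
2. *the point returned by the method satisfies $\chi\ge c\,d_{116N}^{\,2}/\sqrt N$.*

*Proof.* (i) *A chain function.* Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Phi(s)=(1+\tanh s)/8$, and define

$$\sigma(s,\tilde s)=\tfrac12\big[\Psi(-s)-\Psi(s)\Phi(\tilde s)/s^2\big].$$

This function is smooth and vanishes for $|s|\le\frac12$. Moreover, $|\sigma|\le\frac12$, and $|s|\,\|\nabla\sigma\|$ is bounded. With $T=N+2$, put

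$$G(s)=-s_1+\sum_{t=1}^Ts_t^2\,\sigma(s_t,s_{t+1}),\qquad s\in\mathbb R^{T+1}.$$

For $2\le t\le T$,

$$\partial_tG=\big[s_t\Psi(-s_t)-\tfrac12s_t^2\Psi'(-s_t)\big]-\tfrac12\Psi'(s_t)\Phi(s_{t+1})-\tfrac12\Psi(s_{t-1})\Phi'(s_t).$$

For $t=1$ the last term is replaced by $-1$, and for $t=T+1$ only the last term is present. All three terms are nonpositive. If $j\le T$ is the first index with $s_j<1$, then

$$\partial_jG\le-c_0,\qquad c_0=\Phi'(1)/2 . \tag{5.1}$$

Indeed, the first term is at most $-1$ when $s_j\le-1$, and the last term is at most $-c_0$ when $|s_j|\le1$.

The first term vanishes for $s_t>0$, and the functions $s\Psi'(s)$ and $s\Phi'(s)$ are bounded. Hence there is an absolute constant $C_0$ with

$$-s^T\nabla G(s)\le|s_1|+C_0T. \tag{5.2}$$

Put $R=C_1\sqrt T$, with an absolute constant $C_1\ge2$ so large that $2(R+C_0T)/R^2\le c_0/2$.

(ii) *The system.* Let $u_1,\dots,u_{T+1}$ be orthonormal vectors in $\mathbb R^l$, to be chosen in part (iv). Write $s_t=R\,u_t^T\gamma$ and $\sigma_t=\sigma(s_t,s_{t+1})$. Define $w,q\in\mathbb R^l\times\mathbb R^l$ by

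$$w(\gamma)=(\gamma,0),\qquad q(\gamma)=\Big(\sum_{t=1}^T\sigma_t(u_t^T\gamma)u_t,\ \ \gamma+\sum_{t=1}^T\big(\sqrt{1-\sigma_t^2}-1\big)(u_t^T\gamma)u_t\Big).$$

The second component of $q$ is chosen so that $\|q(\gamma)\|=\|\gamma\|$. In the coordinates $u_t^T\gamma$, each of the two sums has a bidiagonal Jacobian with bounded entries. Hence $\|q'\|\le C$.

Let $\theta=d_{116N}/2$ and $\beta(\gamma)=1-\theta^2u_1^T\gamma/R$. On $X=\mathbb R\times\mathbb R^{2l}\times\mathbb R^{2l}\times\mathbb R$, define $\mathcal L=I-\mathcal N$ by

$$\mathcal N(\gamma)(x_0,x_1,x_2,x_3)=\big(0,\ \theta x_0w,\ x_1,\ \beta x_0+\theta q^Tx_2\big).$$

Take $f=(1,0,0,0)$ and $\ell=(0,0,0,1)$. Then $g=y^2$, and

$$y=\beta+\theta^2q^Tw=1+\theta^2R^{-2}G(s),\qquad x=(1,\theta w,\theta w,y),\qquad p=-y\,(y,\theta q,\theta q,1).$$

On $\Gamma$, we have $|y-1|\le\theta^2(1/R+1/2)\le1/2$.

(iii) *Statement 1.* The norms of $\mathcal N$ and $\mathcal N'$ are bounded by an absolute constant, and $\mathcal N^4=0$. So Assumption 1 holds with an absolute $\kappa_0$.

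Each element of $\mathcal S$ has four scalar components bounded by $C$, and its remaining components have norm at most $C\theta$. Thus $\delta_k\le C$ for $k\le3$ and $\delta_k\le C\theta$ for $k\ge4$. Also $\delta_k=0$ for $k\ge\dim Z=8l+4$. Since $8l+4\le116N$, (3.1) holds with $\kappa_w=C/d_3$.

(iv) *Answering the queries.* We may assume that there are exactly $N$ queries, and we treat the returned point as query $N+1$. A query $(\gamma,v)$ contains five vectors of $\mathbb R^l$, namely $\gamma$ and the four halves of the blocks $v_1$ and $v_2$.

Fix $u_1$ arbitrarily. After receiving query $i$, choose a unit vector $u_{i+1}$ orthogonal to $u_1,\dots,u_i$ and to the $5i$ vectors contained in the queries so far. At the end, choose $u_{N+3}$ orthogonal to all previous vectors. There are at most $6N+7<l$ constraints, so these choices are possible. The vectors of query $i$ are then orthogonal to $u_t$ for all $t>i$.

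We check that the information available after query $i$ depends only on $u_1,\dots,u_{i+1}$.

- Near the queried parameter value, $\sigma_t=0$ for $t>i$. So $\mathcal L$ and its derivatives there involve only $u_1,\dots,u_{i+1}$.
- The inner products at an arbitrary $\tilde\gamma$ depend on $q$ only through $\|q(\tilde\gamma)\|=\|\tilde\gamma\|$ and through $q(\tilde\gamma)^Tv_1$ and $q(\tilde\gamma)^Tv_2$ for basis vectors $v$. In these products, all summands with $t>i$ vanish.

The answers can therefore be given as the queries arrive, and they agree with the final system.

(v) *Statement 2.* Let $\gamma$ be the returned point. It is orthogonal to $u_T$, so there is a first index $j\le T$ with $s_j<1$. Put $h=u_j-2\gamma/R$. Then $\|h\|\le2$. If $\|\gamma\|=1$, then $h^T\gamma=(s_j-2)/R<0$. Hence $h/2$ is admissible.

By (5.1), (5.2), and $|s_1|\le R$, the derivative of $G(s(\gamma))$ along $h$ satisfies

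$$R\,\partial_jG-\frac2R\,s^T\nabla G\le-Rc_0+\frac2R(R+C_0T)\le-\frac{Rc_0}2 .$$

Since $y\ge\frac12$, we obtain $g'(\gamma)h\le-c_0\theta^2/(2R)$. Therefore $\chi(\gamma)\ge c_0\theta^2/(4R)\ge c\,d_{116N}^{\,2}/\sqrt N$. ∎

For $d_k=(k+1)^{-\alpha}$, Theorem 5.1 shows that every deterministic method in this model needs $\Omega(\epsilon^{-2/(1+4\alpha)})$ queries in the worst case, on a class with fixed $\kappa_0$ and $\kappa_w$. The first bound of Corollary 4.2 is thus optimal on this class up to a constant factor.

## 6. Conclusions and further discussions

For uniformly invertible $C^1$ systems with a known stability bound, the convergence theorem of [18] can be replaced by an explicit rate for a penalty method that never rejects a step. For convex objectives, or with a global search on the reduced lower bound, the rate is the product of the reduction error $\bar d_N^{\,2}$ and the descent rate $N^{-1/2}$. For algebraically decaying widths, no deterministic method in the model of Section 5 has a better worst-case rate.

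Our bounds count only large solves. The global search in step 1 can be expensive when there are many parameters, and we do not know whether the bound for the local variant is sharp for nonconvex objectives. The lower bound uses nonaffine parameter dependence and a number of parameters proportional to $N$. It leaves open whether randomization, affine dependence, or the particular structures of Section 4.2 allow a faster rate.
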